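\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{them}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\calP}{\mathcal P}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\bS}{\bar S}
\newcommand{\bg}{\bar g}

\title{The price of adjusting naive bandwidths in conditional density estimation with covariate measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deconvoluting kernel estimator of a conditional density has one bandwidth for the error-prone covariate and one for the response. Huang and Zhou (2020) chose them by adjusting naive bandwidths, which ignore measurement error, and left open how to refine the adjustment. We determine how far any adjustment can go. We consider sinc kernels, Sobolev classes, and ordinary or super smooth errors whose characteristic function decreases in modulus. Risk is the mean integrated squared error of the estimator's numerator. We find the exact power of $n$ by which the best function of the risk-minimizing naive bandwidths falls short of the optimal bandwidths in the worst case. With two derivatives, this factor is of order $n^{4/21}$ for Laplace error and is $n^{1/5+o(1)}$ for normal error. For symmetric ordinary smooth errors of order above $1/2$, the lower bound persists, up to logarithms, for the ratio estimator with bandwidths cross-validated on a grid. It then holds at a single density along a subsequence of sample sizes. A weaker impossibility result, for approximately optimal naive bandwidths, covers general kernels.
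\end{abstract}

\noindent{\bf MSC:} Primary 62G07; secondary 62G20.\\
{\bf Keywords:} Bandwidth, cross validation, deconvoluting kernel, lower bound.

\section{Introduction}
The conditional density $p(y|x)$ of a response $Y$ given a covariate $X$ is commonly estimated by a ratio of two kernel estimators \citep{HBG}, with bandwidths chosen by cross validation \citep[CV,][]{FY,HRL}. Suppose that $X$ is not observed. The data are $n$ independent copies $(W_j,Y_j)$ of $(W,Y)$, where $W=X+U$, and the error $U$ has a known distribution and is independent of $(X,Y)$. For this setting, \citet{HZ} proposed $\hat p_3(y|x)=\hat p_3(x,y)/\hat f_X(x)$, where
\begin{equation}\label{eq:p3}
\hat p_3(x,y)=\frac1{nh_1h_2}\sum_{j=1}^nK_1^*\Big(\frac{W_j-x}{h_1}\Big)K_2\Big(\frac{Y_j-y}{h_2}\Big),\qquad
\hat f_X(x)=\frac1{nh_1}\sum_{j=1}^nK_1^*\Big(\frac{W_j-x}{h_1}\Big).
\end{equation}
Here $K_1^*(z)=(2\pi)^{-1}\int e^{-izs}\phi_{K_1}(s)/\phi_U(-s/h_1)\,ds$ is the deconvoluting kernel of \citet{SC}, and a subscripted $\phi$ is a Fourier transform or characteristic function. Using $K_1$ in place of $K_1^*$ gives the naive estimator $\tilde p_1(y|x)$. Its target is the density $p^*(y|x)$ of $Y$ given $W=x$.

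To choose bandwidths, \citet{HZ} first cross-validate $\tilde p_1$, which gives $(h_{{\rm nv},1},h_{{\rm nv},2})$. They then set
\begin{equation}\label{eq:rule}
h_1=\Big(1+|\rho_{wy}|\sqrt{1-\hat\lambda}\Big)h_{{\rm nv},1},\qquad h_2=h_{{\rm nv},2},
\end{equation}
where $\rho_{wy}$ is the sample correlation and $\hat\lambda$ estimates ${\rm Var}(X)/{\rm Var}(W)$. The second bandwidth is left alone because $Y$ is free of error. Their article closes by calling for a study of how naive and optimal bandwidths are related, so that (\ref{eq:rule}) can be refined.

Results for a single tuning parameter suggest that a good adjustment should exist. \citet{WW} gave conditions under which the best parameter for the observed signal also has the right order for the deconvolved signal. \citet{BHR} compared the two oracle choices for spectral cut-off. \citet{LW} proved that minimizing an estimate of prediction risk is order optimal for many regularization methods in mildly ill-posed problems. A different line of work builds the error distribution into the selection criterion \citep{SC,YW,CL,Kent}. Between the two lies simulation extrapolation \citep[SIMEX,][]{DH}, which \citet{ZH} combined with the CV criterion for conditional densities. We know of no earlier lower bound that covers all adjustments of naive bandwidths.

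We show that the one-parameter principle fails for two bandwidths, and that no adjustment repairs it. For sinc kernels and the risks defined in Section~\ref{s:risk}, the best adjustment loses a power of $n$, which we compute exactly. Under ordinary smooth error the loss is due to the response bandwidth: once $h_2$ is right, the naive choice of $h_1$ is optimal up to a constant.

Section~\ref{s:risk} formulates the problem. Section~\ref{s:theory} gives the exact exponent and a weaker result for general kernels. Section~\ref{s:cv} carries the lower bound over to the ratio estimator with cross-validated bandwidths. Section~\ref{s:disc} discusses the scope of the results, and the appendices contain the proofs.

\section{Adjusted naive bandwidths}\label{s:risk}
\subsection{Two risk functions}
We describe bandwidths by their reciprocals $S=1/h_1$ and $T=1/h_2$, and take $S,T\ge1$ throughout. Let $p(x,y)$ and $p^*(x,y)$ be the densities of $(X,Y)$ and $(W,Y)$, and let $\tilde p_1(x,y)$ be the numerator of the naive estimator. Define the corrected and naive risks
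\[
M(S,T)=4\pi^2E\iint(\hat p_3-p)^2\,dx\,dy,\qquad M^*(S,T)=4\pi^2E\iint(\tilde p_1-p^*)^2\,dx\,dy,
\]
where all four functions are joint densities or their estimators. These are weighted mean integrated squared errors of the conditional density estimators when the denominators $f_X$ and $f_W$ are known, the weights being $f_X^2$ and $f_W^2$. Estimated denominators are treated in Section~\ref{s:cv}.

Let $\phi(s,t)$ be the characteristic function of $(X,Y)$, and put
\[
g(s)=|\phi_U(s)|^{-2},\qquad \chi(s,t)=\phi_{K_1}(s/S)\phi_{K_2}(t/T).
\]
By Parseval's identity, as in \citet{Davis} and \citet{SC},
\begin{equation}\label{eq:MM}
M=\iint Q\,ds\,dt,\qquad M^*=\iint\frac Qg\,ds\,dt,\qquad Q=(1-\chi)^2|\phi|^2+\frac{\chi^2(g-|\phi|^2)}n .
\end{equation}

\subsection{The price of an adjustment}
A \emph{naive pair} for $p$ is a minimizer of $M^*$. An \emph{adjustment} is any map $\Psi$ from $[1,\infty)^2$ to itself. It may depend on $n$, on the law of $U$, and on the parameters of the class
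\[
\calP(\alpha,\beta,L)=\Big\{\text{densities }p:\ \iint(1+|s|^{2\alpha}+|t|^{2\beta})|\phi(s,t)|^2\,ds\,dt\le L\Big\},
\]
where $\alpha,\beta,L>0$. The purpose of data-driven selection is to approach the best bandwidths for the density at hand. We therefore study
\begin{equation}\label{eq:price}
\Pi_n=\inf_\Psi\ \sup_{p\in\calP(\alpha,\beta,L)}\ \sup_{(S,T)\text{ naive for }p}\ \frac{M\{\Psi(S,T)\}}{\min M}.
\end{equation}
The lower bound on $\Pi_n$ does not exploit ties. It uses densities whose sets of naive pairs are identical.

We also consider giving $\Psi$ more information. A \emph{SIMEX pair of level $j\ge1$} is a minimizer of $M$ when $X$ is replaced by $X+U_1+\dots+U_j$, with independent copies $U_i$ of $U$. Levels one and two are the population analogues of the bandwidths extrapolated by \citet{DH}.

\section{Asymptotic properties}\label{s:theory}
\subsection{Preamble}
We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity. The following definition is a slightly weakened form of the classification in \citet{Fan}.

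\begin{definition}
The error is ordinary smooth of order $b>0$ if $|\phi_U(s)|\asymp s^{-b}$ as $s\to\infty$. It is super smooth of order $b>0$ if $-s^{-b}\log|\phi_U(s)|$ has a finite positive limit.
\end{definition}

\noindent{\bf Condition U:} $U$ has a density, and $|\phi_U|$ is positive and nonincreasing on $[0,\infty)$.

\medskip
\noindent{\bf Conditions K:}
\begin{itemize}
\item[(K1)] $\phi_{K_1}$ and $\phi_{K_2}$ are even and square integrable, take values in $[0,1]$, and tend to one at the origin and to zero at infinity. Also, $\int\phi_{K_1}^2(s/S)g(s)\,ds<\infty$ for all $S\ge1$.
\item[(K2)] $K_1$ is the sinc kernel $\sin(z)/(\pi z)$, whose Fourier transform is the indicator of $[-1,1]$.
\item[(K3)] $K_2$ is the sinc kernel.
\end{itemize}
Condition U holds for Laplace, gamma, normal and Cauchy errors. Condition (K1) holds for the kernels implemented by \citet{HZ}, namely $\phi_{K_1}(s)=(1-s^2)_+^3$ and a Gaussian $K_2$. They also list the sinc kernel as a choice for $K_1$. Because it has infinite order, its naive bandwidths respond to every degree of smoothness of $p^*$.

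\subsection{Properties of the covariate bandwidth}
We begin with a version of the one-parameter principle recalled in the introduction. It is proved in Appendix A.

\begin{them}\label{t:one}
Assume Condition U, (K1) and (K2), and let $p$ be square integrable. Fix $n$ and $T$, and let $S$ minimize $M^*(\cdot,T)$.
\begin{itemize}
\item[(i)] For $1\le S'\le S$, one has $M(S,T)\le M(S',T)$.
\item[(ii)] If $U$ is ordinary smooth, then $M(S,T)\le C\inf_{S'}M(S',T)$, where $C$ depends only on the law of $U$.
\end{itemize}
\end{them}

Thus, when $K_1$ is the sinc kernel, enlarging $h_1$ while keeping $h_2$ never lowers the risk. Under ordinary smooth error, no change of $h_1$ alone gains more than a constant factor.

\subsection{Properties of the best adjustment}
Our main result, proved in Appendix B, allows both bandwidths to be changed in any way.

\begin{them}\label{t:main}
Assume Condition U, (K2) and (K3), and fix $\alpha,\beta,L>0$.
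\begin{itemize}
\item[(i)] If $U$ is ordinary smooth of order $b$, then $\Pi_n\asymp n^\kappa$, where
\begin{equation}\label{eq:kappa}
\kappa=\max_{u\ge0}\ \min\Big\{2bu,\ \frac{1+2\beta(1+2b)u}{2+4\beta},\ \frac{1-u}{1+2\beta},\ 1-(1+2b+2\alpha)u\Big\}>0.
\end{equation}
If moreover $b\le\beta+1/2$, then the identity map attains this order, and
\begin{equation}\label{eq:simple}
\kappa=\frac{2b}{\max\{1+2b+4b\beta,\ 1+4b+2\alpha\}}.
\end{equation}
\item[(ii)] If $U$ is super smooth, then $\Pi_n=n^{\kappa+o(1)}$, where
\[
\kappa=\min\Big\{\frac1{1+2\beta},\ \frac{1+2\beta}{2+6\beta}\Big\}.
\]
\item[(iii)] Both conclusions remain true if $\Psi$ is also given $f_X$, all conditional moments of $Y$ given $X$ that exist, and the SIMEX pairs of any fixed number of levels.
\end{itemize}
\end{them}

Part (iii) covers rules that use the true correlation and reliability ratio. It also covers every choice of extrapolant for the SIMEX pairs. With two derivatives in each variable, $\alpha=\beta=2$, the exponent is
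\[
\kappa=\begin{cases}
2b/(4b+5),& \text{ordinary smooth, } b\le2/3,\\
2b/(10b+1),& \text{ordinary smooth, } 2/3\le b\le5/2,\\
(8b+5)/(40b+30),& \text{ordinary smooth, } b\ge5/2,\\
1/5,&\text{super smooth.}
\end{cases}
\]
For Laplace error, $b=2$ and $\kappa=4/21$. In this case no adjustment improves the worst-case order obtained by leaving the naive pair unchanged.

The reason for the loss is as follows. The estimator keeps a rectangle of frequencies. Suppose that $p$ has one feature that oscillates rapidly in $y$ and another that oscillates rapidly in $x$, and that a rectangle containing both has too much variance. The naive risk sees the second feature damped by $1/g$, so it keeps the first. The corrected risk prefers the second. The naive pair is then exactly what it would be if the second feature were absent, so an adjustment has to guess. The exponent $\kappa$ measures the cost of the better guess.

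\subsection{Properties under general kernels}
For kernels of order two, naive bandwidths are typically of order $n^{-1/6}$ \citep{HBG}. If they are changed only by bounded factors, as in (\ref{eq:rule}), the variance part of $M$ is at least of order $S^{1+2b}T/n\asymp n^{(b-2)/3}$. For Laplace error this does not tend to zero. A rule that changes the order of the bandwidths can avoid this defect, but it faces another limitation.

Call $(S,T)$ \emph{$\delta$-naive} if $M^*(S,T)\le(1+\delta)\inf M^*$. This is the kind of guarantee that asymptotic optimality of a selector provides. For a sequence of adjustments $\Psi_n$, put
\[
\mathcal R_n(\alpha)=\sup_{p\in\calP(\alpha,\beta,L)}\ \sup_{(S,T)\ \delta\text{-naive}}M\{\Psi_n(S,T)\},\qquad
r_n(\alpha)=n^{-2\alpha/(2\alpha+2b+1+\alpha/\beta)}.
\]
The rate $r_n(\alpha)$ is the usual one in anisotropic deconvolution \citep{CL}. It balances $S^{-2\alpha}$, $T^{-2\beta}$ and $S^{1+2b}T/n$, and deterministic bandwidths attain it when the kernels have order at least $\max(\alpha,\beta)$. The next result is proved in Appendix C.

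\begin{them}\label{t:gen}
Assume Condition U and (K1), with $U$ ordinary smooth of order $b$. Fix $\delta,\beta,L>0$, and let $0<\alpha<\alpha'$ satisfy
\begin{equation}\label{eq:gap}
\frac{\alpha'-\alpha}{\alpha'+b}<\frac b\beta,
\end{equation}
which is automatic if $b\ge\beta$. If $\mathcal R_n(\alpha)=O\{r_n(\alpha)\}$, then $\liminf_n\mathcal R_n(\alpha')/r_n(\alpha)>0$.
\end{them}

An adjustment that has the usual rate on the rougher class therefore gains nothing on the smoother class. For example, take the kernels of \citet{HZ}, Laplace error and $\beta=2$. If an adjustment attains $n^{-4/15}$ when $p$ has one derivative in $x$, it cannot beat $n^{-4/15}$ when $p$ has two, although $n^{-2/5}$ is then attainable.

\section{Bandwidths selected by cross validation}\label{s:cv}
We now use the ratio estimators and the CV criterion of \citet[Section 4.2]{HZ}. Fix a compact interval $I$ of positive length, and let
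\begin{align*}
\CV(S,T)&=\frac1n\sum_{j:\,W_j\in I}\Big\{\int\tilde p_{1,-j}(y|W_j)^2\,dy-2\tilde p_{1,-j}(Y_j|W_j)\Big\},\\
\ISE(S,T)&=\int_I\int\{\hat p_3(y|x)-p(y|x)\}^2f_X(x)\,dy\,dx,
\end{align*}
where the subscript $-j$ means that observation $j$ is omitted. Fix $q>1$. Let $\mathcal G_n$ consist of the pairs whose coordinates are integer powers of $q$ in $[\log^3n,\ n/\log^3n]$, and let $(\hat S_{\rm nv},\hat T_{\rm nv})$ minimize $\CV$ over $\mathcal G_n$.

\begin{them}\label{t:cv}
Assume Condition U, (K2) and (K3), with $U$ symmetric and ordinary smooth of order $b>1/2$. Fix $\alpha,\beta,L>0$, a constant $C_1\ge1$ and adjustments $\Psi_n$. Let $(\hat S,\hat T)$ be any statistic with values in $\mathcal G_n$ whose coordinates are within a factor $C_1$ of those of $\Psi_n(\hat S_{\rm nv},\hat T_{\rm nv})$. Then there is a density $p\in\calP(\alpha,\beta,L)$, not depending on $n$, such that
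\[
\limsup_{n\to\infty}P\Big\{\ISE(\hat S,\hat T)\ge\frac{n^\kappa}{(\log n)^{6b+5}}\min_{\mathcal G_n}\ISE\Big\}=1,
\]
where $\kappa$ is given by (\ref{eq:kappa}).
\end{them}

The proof is in Appendix D. The factor $C_1$ permits any bounded data-driven correction. In particular, the theorem covers (\ref{eq:rule}), with $\hat\lambda$ truncated at zero and the result rounded to the grid.

\section{Discussions}\label{s:disc}
In the settings studied here, the naive pair does not carry enough information to recover optimal bandwidths. Theorem~\ref{t:one} indicates what is missing. With a sinc kernel $K_1$ and ordinary smooth error, one may keep the naive $h_1$ as a function of $h_2$ and minimize the corrected risk over $h_2$ alone. This loses only a constant factor. It is thus the bandwidth of the error-free variable that needs a criterion accounting for measurement error. Our lower bounds do not apply to selectors that estimate such a criterion.

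Every density in our lower bounds has a constant regression function. For these densities, the two-step estimator of \citet{HZ} equals $\hat p_3$ if it uses the true $E(Y|W)$. We have not analysed the effect of estimating that mean.

The exact exponent is established for sinc kernels and the risks $M$ and $M^*$. For cross-validated ratio estimators we prove only the lower bound, and the exact price for kernels of finite order remains open. All lower bounds are asymptotic and concern unfavourable densities. They do not contradict the gains that \citet{HZ} report in their simulations.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proof of Theorem \ref{t:one}}
In all proofs, $c$ and $C$ are positive constants that may change from line to line. The function $g$ is even, continuous and nondecreasing on $[0,\infty)$. Since $U$ has a density, $g(s)>1$ for $s\ne0$. Put $G(S)=\int_0^Sg$. Restricting the integrals to $[S/2,S]$ shows that
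\begin{equation}\label{eq:var}
\int_0^S(g-1)\ge cG(S),\qquad\int_0^S(1-1/g)\ge cS\qquad(S\ge1).
\end{equation}

Write $\psi(t)=\phi_{K_2}(t/T)$, $v=n^{-1}\int\psi^2$ and
\[
\Delta(s)=\int\{2\psi-(1-1/n)\psi^2\}\frac{|\phi(s,t)|^2}{g(s)}\,dt-v\ \ge-v.
\]
By (\ref{eq:MM}), up to terms free of $S$, the risks $M^*(S,T)$ and $M(S,T)$ equal $-\int_{|s|\le S}\Delta$ and $-\int_{|s|\le S}g\Delta$, respectively.

For $S'\le S$,
\[
M(S',T)-M(S,T)=\int_0^\infty\int_{\{S'<|s|\le S,\ g(s)>z\}}\Delta(s)\,ds\,dz.
\]
Each inner domain has the form $\{S''<|s|\le S\}$ with $S'\le S''\le S$. The inner integral is therefore $M^*(S'',T)-M^*(S,T)\ge0$. This proves (i).

For $S'>S$, optimality gives $\int_{S<|s|\le S'}\Delta\le0$. Hence
\[
M(S,T)-M(S',T)\le g(S')\int_{S<|s|\le S'}(\Delta+v)\le2S'g(S')v.
\]
Also $M(S',T)\ge cG(S')v$, by (\ref{eq:var}) and $|\phi|\le1$. For ordinary smooth error, $S'g(S')/G(S')$ is bounded. This proves (ii).

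\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B: Proof of Theorem \ref{t:main}}
\subsection*{B.1 The critical scales}
For large $n$, let $\bS>1$ solve
\[
\min\Big[g(S),\ \{n(Sg(S))^{2\beta}\}^{1/(2+4\beta)}\Big]
=\min\Big[(n/S)^{1/(1+2\beta)},\ \frac n{S^{1+2\alpha}g(S)}\Big].
\]
Both sides are continuous. The left side is nondecreasing, and the right side decreases strictly to zero. So the solution is unique, and $\bS\to\infty$. Let $\Gamma\ge1$ be the common value, and put $\bg=g(\bS)$. Then
\begin{align}
\text{(a)}\ \ &\Gamma\le\bg, & \text{(b)}\ \ &\Gamma^2/n\le(\bS\bg/n)^{2\beta/(1+2\beta)},\label{eq:ab}\\
\text{(c)}\ \ &\bS\Gamma/n\le\Gamma^{-2\beta}, & \text{(d)}\ \ &\bS\bg\Gamma/n\le\bS^{-2\alpha}.\label{eq:cd}
\end{align}
Equality holds in at least one of (a) and (b), and in at least one of (c) and (d).

The number $\Gamma$ is also the maximum over $S\ge1$ of the minimum of the four functions above. For ordinary smooth error, $g(S)\asymp S^{2b}$. Substituting $S=n^u$ gives $\Gamma\asymp n^\kappa$ and $\bS\asymp n^{u^*}$, where $u^*$ is the maximizer in (\ref{eq:kappa}).

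For super smooth error, only values with $g(S)\le n$ matter, and these satisfy $S=n^{o(1)}$. Substituting $g(S)=n^z$ gives $\Gamma=n^{\kappa+o(1)}$, where
\[
\kappa=\max_{0\le z\le1}\min\Big\{z,\frac{1+2\beta z}{2+4\beta},\frac1{1+2\beta},1-z\Big\}
=\min\Big\{\frac1{1+2\beta},\frac{1+2\beta}{2+6\beta}\Big\}.
\]

Let
\[
\Lambda=\sup\{(S+2)g(S+2)/G(S):\ S\ge1,\ G(S)\le n^2\}\ge1.
\]
For ordinary smooth error, $\Lambda$ is bounded. For super smooth error, $\Lambda=n^{o(1)}$. Indeed, $G(S)\ge g(S-1)$ forces $S^b=O(\log n)$, and then $\log g(S+2)-\log g(S-1)=o(\log n)$ uniformly. In this appendix, $x\lesssim y$ means $x\le C\Lambda^Cy$. It suffices to prove $\Gamma\lesssim\Pi_n\lesssim\Gamma$. Note that $G(\bS)\le\bS\bg\le n$ by (d), so $\bS\bg\le\Lambda G(\bS)$.

Write $A(S,T)=[-S,S]\times[-T,T]$. Let $\mu$ and $\mu^*$ be the measures with densities $|\phi|^2$ and $|\phi|^2/g$. By (\ref{eq:MM}) and (\ref{eq:var}), with $A=A(S,T)$,
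\begin{equation}\label{eq:orders}
M(S,T)\asymp\mu(A^c)+G(S)T/n,\qquad M^*(S,T)\asymp\mu^*(A^c)+ST/n.
\end{equation}

\subsection*{B.2 The upper bound}
Fix $p\in\calP(\alpha,\beta,L)$. For every $z>0$, we have $\mu(|s|>z)\le Lz^{-2\alpha}$ and $\mu(|t|>z)\le Lz^{-2\beta}$. Let $(S,T)$ be a naive pair, with rectangle $A$. Let $(S_o,T_o)$ minimize $M$, with rectangle $A_o$ and risk $M_o$. Since $M_o\le M(1,1)\le C$, we have $G(S_o)\le n^2$ for large $n$. Hence
\begin{equation}\label{eq:or}
S_og(S_o)T_o/n\lesssim M_o,\qquad M_o\ge M^*(S_o,T_o)\ge M^*(S,T)\ge cT/n.
\end{equation}
For any $A'=A(S',T')$, optimality of the naive pair gives
\begin{equation}\label{eq:opt}
(n+1)\{\mu^*(A'\setminus A)-\mu^*(A\setminus A')\}\le|A'|-|A|,
\end{equation}
where $|\cdot|$ denotes area. In addition, Theorem~\ref{t:one}(i) gives
\begin{equation}\label{eq:strip}
2T\{G(S)-G(S')\}/n\le\mu(|s|>S')\qquad(1\le S'\le S).
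\end{equation}
Put $C_0=2+L(4^\alpha+4^\beta)$.

\medskip\noindent\emph{Case 1: $T\le C_0\Lambda\Gamma$.}
Apply (\ref{eq:opt}) with $A'=A\{S_o,\max(T,T_o)\}$. Then $A_o\subset A'$ and $A\setminus A'\subset\{|s|>S_o\}$. The latter inclusion gives $g(S_o)\mu^*(A\setminus A')\le M_o$. Therefore
\[
\mu(A^c)\le M_o+g(S_o)\mu^*(A_o\setminus A)\le2M_o+4TS_og(S_o)T_o/n\lesssim TM_o.
\]
Also $G(S)T/n\le G(S_o)T/n+M_o\lesssim TM_o$, where (\ref{eq:strip}) is used if $S>S_o$. Thus $M(S,T)\lesssim\Gamma M_o$.

\medskip\noindent\emph{Case 2: $T>C_0\Lambda\Gamma$.}
We first show that $S\le\bS$. If (c) is an equality, (\ref{eq:opt}) with $A'=A(S,T/2)$ gives $ST/n\le L(T/2)^{-2\beta}$. Hence $S\le n\Gamma^{-1-2\beta}=\bS$. If (d) is an equality and $S>\bS$, then (\ref{eq:strip}) with $S'=S/2$ gives $TG(\bS)/n\le L4^\alpha\bS^{-2\alpha}$. This implies $T\le L4^\alpha\Lambda\Gamma$, a contradiction.

Next we show that
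\begin{equation}\label{eq:tail}
\mu(|s|>\bS)\lesssim\Gamma M_o.
\end{equation}
This is clear if $S_o\le\bS$, so let $S_o>\bS$. If (d) is an equality, the left side is at most $L\bS^{-2\alpha}=L\Gamma\bS\bg/n$, and (\ref{eq:or}) applies. If (c) is an equality, use (\ref{eq:opt}) with $A'=A\{S_o,\max(\Gamma,T_o)\}$. Now $A\setminus A'\subset\{|t|>\Gamma\}$, so
\[
\mu^*(A_o\setminus A)\le L\Gamma^{-2\beta}+4S_oT_o\Gamma/n\le(L+4)S_oT_o\Gamma/n.
\]
Since $S\le\bS$, the left side of (\ref{eq:tail}) is at most $M_o+g(S_o)\mu^*(A_o\setminus A)$. Again (\ref{eq:or}) applies.

Splitting the first integral in (\ref{eq:MM}) at $|s|=\bS$ now gives
\begin{equation}\label{eq:id}
M(S,T)\le\bg M^*(S,T)+\mu(|s|>\bS)\lesssim\bg M_o.
\end{equation}
If (a) is an equality, this is the required bound. Otherwise (b) is an equality. With $\bar T=\{n/(\bS\bg)\}^{1/(1+2\beta)}\ge1$, we then have
\[
M(\bS,\bar T)\le\mu(|s|>\bS)+L\bar T^{-2\beta}+4\bS\bg\bar T/n=\mu(|s|>\bS)+(L+4)\Gamma^2/n\lesssim\Gamma M_o,
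\]
because $M_o\ge c\Gamma/n$ by (\ref{eq:or}).

Define $\Psi(S,T)=(\bS,\bar T)$ if $T>C_0\Lambda\Gamma$ and $\Gamma<\bg$, and $\Psi(S,T)=(S,T)$ otherwise. This adjustment shows that $\Pi_n\lesssim\Gamma$.

Suppose finally that $U$ is ordinary smooth and $b\le\beta+1/2$. By the third entry in (\ref{eq:kappa}), $1\ge u^*+(1+2\beta)\kappa$. It follows that the second entry at $u^*$ is at least $(\kappa+2bu^*)/2$. One of the first two entries equals $\kappa$, so $\kappa=2bu^*$. Equating $2bu^*$ to the smaller of the last two entries gives (\ref{eq:simple}). Moreover $\bg\asymp\Gamma$, so Case 1 and (\ref{eq:id}) show that the identity map attains the order $\Gamma$.

\subsection*{B.3 The lower bound}
Choose a positive even Schwartz density $f$ with $\phi_f$ supported in $[-1,1]$ and $3(\int\phi_f^2)^2<L/2$. To obtain one, square a real even band-limited Schwartz function, convolve with a normal density, normalize and dilate. For $t\ge3$, and for $s=0$ or $s\ge2$, put
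\[
e_{s,t}(x,y)=f(x)f(y)\cos(sx)\cos(ty).
\]
Its Fourier transform is supported on the squares of side two centred at $(\pm s,\pm t)$, and has $L^2$ norm of order one. Also $\int y^me_{s,t}(x,y)\,dy=0$ for every integer $m\ge0$. Adding such terms to $f(x)f(y)$ therefore changes neither $f_X$ nor any conditional moment of $Y$.

For a small $\eta>0$ and $3\le\tau\le\Gamma-2$, set
\begin{equation}\label{eq:amp}
\epsilon_0^2=\eta\bS\Gamma/n,\qquad\epsilon_1^2=\eta\tau^{-2\beta},\qquad\epsilon_2^2=\eta^2\bS\bg\Gamma/n,
\end{equation}
and define
\[
p_0=f(x)f(y)+\epsilon_0e_{0,\Gamma},\qquad p_1=p_0+\epsilon_1e_{0,\tau},\qquad p_2=p_0+\epsilon_2e_{\bS+1,3}.
\]
Within each function, the terms have disjoint spectra up to null sets. By (c) and (d), all three are densities in $\calP(\alpha,\beta,L)$ when $\eta$ is small.

These densities have the same naive pairs. To see this, let $\mathcal D=\{S<\bS,\ T>\Gamma-1\}$. For each density,
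\[
M^*(1,\Gamma+1)\le C\eta^2\bS\Gamma/n+C\Gamma/n,\qquad M^*\ge c\eta\bS\Gamma/n\ \text{ outside }\mathcal D.
\]
The second bound comes from the omitted term $\epsilon_0e_{0,\Gamma}$ if $T\le\Gamma-1$, and from the variance otherwise. For small fixed $\eta$ and large $n$, all minimizers thus lie in $\mathcal D$. On $\mathcal D$, the rectangle contains the spectrum of $e_{0,\tau}$ and misses that of $e_{\bS+1,3}$. So the three functions $M^*$ differ by constants there, and have the same minimizers.

The criterion defining a SIMEX pair of level $j$ is $M$ with $|\phi|^2/g^j$ in place of $|\phi|^2$. It satisfies the same two bounds, with constants depending on $j$. The argument therefore applies to any fixed number of levels. Even with the information in (iii), $\Psi$ returns the same pair $(S',T')$ for all three densities and all $\tau$. There are three possibilities.

If $S'\le\bS$, take $p_2$. Then $M(S',T')\ge c\epsilon_2^2$. By (a),
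\[
\min M\le M(\bS+2,4)\lesssim\epsilon_0^2+\bS\bg/n\lesssim\bS\bg/n\lesssim\epsilon_2^2/\Gamma.
\]

If $S'>\bS$ and $T'\ge\Gamma/2$, take $p_0$. Then $M(S',T')\gtrsim\bS\bg\Gamma/n\ge\Gamma^2/n$ by (a), whereas $M(1,\Gamma+1)\le C\Gamma/n$.

If $S'>\bS$ and $T'<\Gamma/2$, take $p_1$ with $\tau=T'+2$. By (b),
\[
M(S',T')\gtrsim(T')^{-2\beta}+\bS\bg T'/n\ge(\bS\bg/n)^{2\beta/(1+2\beta)}\ge\Gamma^2/n,
\]
and again $M(1,\Gamma+1)\le C\Gamma/n$.

In each case the ratio in (\ref{eq:price}) is $\gtrsim\Gamma$. This completes the proof.

\section*{Appendix C: Proof of Theorem \ref{t:gen}}
By (K1), there is $c_0>0$ such that $\chi(s,t)\le1/2$ whenever $S\le c_0|s|$ or $T\le c_0|t|$. There is also $z_0>0$ such that $\chi\ge1/2$ on $[z_0S,2z_0S]\times[0,z_0T]$. Integrating over this set shows that the variance parts of $M$ and $M^*$ are at least $cS^{1+2b}T/n$ and $cST/n$, respectively.

Write $r=r_n(\alpha)$ and $\rho=n^{-2/\{2+1/(\alpha'+b)+1/\beta\}}$, so that $\rho=o(r)$. Define
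\[
S_1=\rho^{-1/(2\alpha'+2b)},\quad T_1=\rho^{-1/(2\beta)},\quad S_2=r^{-1/(2\alpha)},\quad T_2=r^{-1/(2\beta)}.
\]
Then $S_1T_1/n=\rho$ and $S_2^{1+2b}T_2/n=r$. Condition (\ref{eq:gap}) is equivalent to $S_2^{-2\alpha-2b}=o(\rho)$.

Fix $\theta\in(0,1)$ and put $s_0=\theta S_2$. In the notation of Section B.3, let
\[
p_0=f(x)f(y)+\eta\big(S_1^{-\alpha'}e_{S_1,3}+T_1^{-\beta}e_{0,T_1}+T_2^{-\beta}e_{0,T_2}\big),\qquad p_1=p_0+\eta s_0^{-\alpha}e_{s_0,6}.
\]
For large $n$ the spectra of the terms are disjoint. For a small $\eta$ not depending on $\theta$, we have $p_0\in\calP(\alpha',\beta,L)$ and $p_1\in\calP(\alpha,\beta,L)$.

Under $p_0$, $\inf M^*\ge c\rho$. The bias gives this bound if $S\le c_0(S_1-1)$ or $T\le c_0(T_1-1)$, and the variance gives it otherwise. By (\ref{eq:MM}), the naive risks under $p_0$ and $p_1$ differ by at most $Cs_0^{-2\alpha-2b}=o(\rho)$, uniformly in $(S,T)$. Hence a $(\delta/2)$-naive pair for $p_0$ is $\delta$-naive for both densities when $n$ is large. Let $(S',T')$ be its image under $\Psi_n$.

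If $S'\le c_0(s_0-1)$, then under $p_1$ we have $M(S',T')\ge cs_0^{-2\alpha}=c\theta^{-2\alpha}r$, with $c$ free of $\theta$. For small $\theta$ this contradicts $\mathcal R_n(\alpha)=O(r)$. Fix such a $\theta$. Then $S'\ge cS_2$ for all large $n$.

Now consider $p_0$. If $T'\le c_0(T_2-1)$, the bias part of $M(S',T')$ is at least $cT_2^{-2\beta}=cr$. Otherwise the variance part is at least $cS_2^{1+2b}T_2/n=cr$. Thus $\mathcal R_n(\alpha')\ge cr$.

\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}
\section*{Appendix D: Proof of Theorem \ref{t:cv}}
We keep the notation of Appendix B and put $\ell=\log n$. The grid has $O(\ell^2)$ points. Since $\bg\ge\Gamma\asymp n^\kappa$, the scale $\bS$ grows as a positive power of $n$. Since $n\ge\bS\bg$, the definition of $\Gamma$ gives $\Gamma\ge\min\{\bg,(\bS\bg)^{1/2}\}\ge c\bS^{b+1/2}$. As $b>1/2$, the ratio $\Gamma/\bS$ also grows as a positive power of $n$.

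\subsection*{D.1 The models}
Call $f(x)f(y)+\sum_i\gamma_ie_{s_i,t_i}$ a \emph{base} if the sum is finite, $\sum|\gamma_i|<1/2$, and the inequality defining $\calP(\alpha,\beta,L)$ is strict. Fix a base, and choose $t_0\ge3$ exceeding every $t_i$ by at least three. Constants below may depend on this base.

Let $S_0$ be the smallest grid value, and let $T_0$ be the largest grid value not exceeding $\Gamma$. Put $(S',T')=\Psi_n(S_0,T_0)$. Use the amplitudes (\ref{eq:amp}) with $\eta=1/\ell$. Add $\epsilon_0e_{0,T_0-1}$ to the base, and then proceed according to three cases.
\begin{itemize}
\item[(I)] If $C_1S'\le\bS$, also add $\epsilon_2e_{\bS+1,t_0}$.
\item[(II)] If $C_1S'>\bS$ and $C_1T'\le T_0/2$, also add $\epsilon_1e_{0,\tau}$ with $\tau=\max(C_1T',t_0)+2$.
\item[(III)] Otherwise add nothing more.
\end{itemize}
By (\ref{eq:cd}), the added amplitudes and their contributions to the Sobolev integral tend to zero. So the result is again a base for large $n$. We show that, under this model, there are deterministic $z_n>0$ such that, with probability tending to one,
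\begin{equation}\label{eq:claim}
\min_{\mathcal G_n}\ISE\le z_n,\qquad\ISE(\hat S,\hat T)\ge c\,\Gamma\ell^{-6b-4}z_n.
\end{equation}
All sample statements in Sections D.2--D.4 hold uniformly over the grid, with probability tending to one.

\subsection*{D.2 Two approximations}
Let $k_S(z)=\sin(Sz)/(\pi z)$. Convolution with $k_S$ is the orthogonal projection $P_S$ of $L^2(\mathbb R)$ onto the frequencies in $[-S,S]$. By symmetry of $U$, the rescaled deconvoluting kernel is
\[
k_S^*(z)=\pi^{-1}\int_0^S\cos(sz)g^{1/2}(s)\,ds.
\]
Put $m_s(w)=E\{\cos(sX)\mid W=w\}$, so that $m_0=1$ and $|m_s|\le1$. A term $\gamma e_{s,t}$ contributes $\gamma m_s(w)f(y)\cos(ty)$ to $p^*(y|w)$. In particular, $p^*(y|w)\le2f(y)$. The density $f_W$ is positive, bounded and uniformly continuous.

\medskip\noindent\emph{The weights.} We have
\[
E\{k_S(W-x)m_s(W)\}=P_S(m_sf_W)(x),\qquad E\{k_S^*(W-x)m_s(W)\}=P_S\{f\cos(s\,\cdot)\}(x).
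\]
Both projected functions have spectrum within distance one of $\pm s$. Also $Ek_S^2(W-x)/S\to f_W(x)/\pi$ uniformly as $S\to\infty$.

Each of $k_S$, $k_S^2/S$ and $k_S^*/g^{1/2}(S)$ has supremum and squared $L^2$ norm at most $CS$, and Lipschitz constant at most $CS^2$. Apply Bernstein's inequality on a net of $I$ with spacing $n^{-3}$. It shows that the sample average of each such function at $W_k-x$, multiplied by $m_s(W_k)$, is within $C(S\ell/n)^{1/2}$ of its mean. This holds for all $x\in I$, for $s=0$ and the finitely many covariate frequencies of the model, and also after deleting any one observation.

For these frequencies, when $|S-s|\ge1$, the normalized naive weights $a_k(x)\propto k_S(W_k-x)$ therefore satisfy
\begin{equation}\label{eq:wn}
\sum_ka_k(x)m_s(W_k)=m_s(x)1_{\{s<S\}}+O\{(S\ell/n)^{1/2}\}.
\end{equation}
For every grid value $S$, they also satisfy
\begin{equation}\label{eq:wv}
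\sum_ka_k(x)^2=\{1+o(1)\}S/\{\pi nf_W(x)\}.
\end{equation}
Likewise, $|\hat f_X-f|\le C\{Sg(S)\ell/n\}^{1/2}$ on $I$. If $S\le2q\bS$, this bound tends to zero by (d), so $\hat f_X\ge c$ on $I$. In that range, the corrected weights $a_k^*(x)=k_S^*(W_k-x)/\{n\hat f_X(x)\}$ satisfy, for $|S-s|\ge1$,
\begin{equation}\label{eq:wc}
\sum_ka_k^*(x)m_s(W_k)=\cos(sx)1_{\{s<S\}}+O[\{Sg(S)\ell/n\}^{1/2}].
\end{equation}

Put $v^*(x)=\sum_ka_k^*(x)^2$. Then
\begin{equation}\label{eq:vstar}
\int_Iv^*\le CSg(S)/n\quad(S\le2q\bS),\qquad v^*(x)\ge c\min\{Sg(S)/n,\ 1/\ell\}.
\end{equation}
The first bound follows from $\int(k_S^*)^2\le Sg(S)$. The second holds for every grid value $S$ and every $x\in I$ with $\hat f_X(x)\ne0$. To obtain it, note that $k_S^*(z)\ge cSg^{1/2}(S)$ for $|z|\le1/S$. By Chernoff's inequality, every $x\in I$ has at least $cn/S$ observations within distance $1/S$. Finally, $\hat f_X^2\le C\{1+Sg(S)\ell/n\}$ on $I$.

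\medskip\noindent\emph{The responses.} Let $E_W$ denote expectation given $W_1,\dots,W_n$. Norms and inner products below are in $L^2(dy)$. Put $p_k^*=p^*(\cdot|W_k)$ and $\xi_k=k_T(\cdot-Y_k)-P_Tp_k^*$. Conditionally, the $\xi_k$ are independent and centred, and
\[
\|\xi_k\|^2=T/\pi-2(P_Tp_k^*)(Y_k)+\|P_Tp_k^*\|^2.
\]
Since $p_k^*\le C$, for any fixed $B\in L^2$ and $j\ne k$,
\begin{equation}\label{eq:xi}
E_W(\|\xi_k\|^2-T/\pi)^2\le C,\qquad E_W\langle B,\xi_k\rangle^2\le C\|B\|^2,\qquad E_W\langle\xi_j,\xi_k\rangle^2\le CT.
\end{equation}
Let $D=B+\sum_kb_k\xi_k$, where $B$ and the $b_k$ depend only on the $W$'s, and put $v=\sum_kb_k^2$. The variables $\langle\xi_j,\xi_k\rangle$, $j<k$, are conditionally centred and uncorrelated. Expanding $\|D\|^2$ thus gives
\begin{equation}\label{eq:quad}
E_W(\|D\|^2-\|B\|^2-vT/\pi)^2\le C(v\|B\|^2+v^2T).
\end{equation}

\subsection*{D.3 The minimizer of the CV criterion}
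We use the standard expansion of a least squares CV criterion about the target; see, for example, \citet{HRL}. Sums over $j$ are restricted to $W_j\in I$. With leave-one-out weights $a_{jk}$, write
\[
D_j=\tilde p_{1,-j}(\cdot|W_j)-p_j^*=B_j+\sum_{k\ne j}a_{jk}\xi_k,\qquad B_j=\sum_{k\ne j}a_{jk}P_Tp_k^*-p_j^*.
\]
Up to a term free of $(S,T)$, the criterion equals
\[
\CV_0=\frac1n\sum_j\|D_j\|^2-\frac2n\sum_j\{B_j(Y_j)-\langle B_j,p_j^*\rangle\}-\frac2n\sum_j\sum_{k\ne j}a_{jk}\langle\xi_j,\xi_k\rangle.
\]
Put $\mathcal B=n^{-1}\sum_j\|B_j\|^2$. By $p_j^*\le C$, (\ref{eq:wv}) and (\ref{eq:xi}), the last two terms have conditional second moments at most $C\mathcal B/n$ and $CST/n^2$. Apply (\ref{eq:quad}) and Jensen's inequality to the first term. Then use $n^{-1}\sum_j1/f_W(W_j)\to|I|$ and Chebyshev's inequality at each grid point. This yields
\begin{equation}\label{eq:cv}
\CV_0=\mathcal B+\{1+o(1)\}\frac{|I|ST}{\pi^2n}+O\Big[\ell^{5/4}\Big\{\Big(\frac{\mathcal BS}n\Big)^{1/2}+\frac{ST^{1/2}}n\Big\}\Big].
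\end{equation}
Since $T\ge\ell^3$, the remainder is $o(\mathcal B+ST/n)$.

If $T<T_0$, then $T\le T_0/q$, and $P_T$ removes the term $\epsilon_0e_{0,T_0-1}$. So $\CV_0\ge c\epsilon_0^2$. If $T\ge T_0$ and $S>\bS$, the variance term gives the same bound.

In the remaining region, $T\ge T_0$ and $S\le\bS$. The weights sum to one, so terms with covariate frequency zero cancel in $B_j$. By (\ref{eq:wn}), the other terms of the base contribute $O\{(S\ell/n)^{1/2}\}$ in norm. In case (I), the term $\epsilon_2e_{\bS+1,t_0}$ is omitted up to an error of that order. Hence
\[
\mathcal B=H+O\{(HS\ell/n)^{1/2}+S\ell/n\},
\]
where $H=0$ in cases (II) and (III), and
\[
H=\epsilon_2^2\|f\cos(t_0\,\cdot)\|^2\,n^{-1}\sum_jm_{\bS+1}(W_j)^2
\]
in case (I). The variable $H$ does not depend on $(S,T)$. Since $f_W\ge c$ on $I$, Parseval's identity gives
\[
EH\le C\epsilon_2^2\int(m_{\bS+1}f_W)^2\le C\epsilon_2^2/\bg=C\epsilon_0^2/\ell.
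\]
Thus $H=o_P(\epsilon_0^2)$. In particular, $H\le\bS\Gamma/n$. Because $T\ge\Gamma/q$ and $\Gamma/\bS$ grows polynomially, (\ref{eq:cv}) becomes
\[
\CV_0=H+\{1+o(1)\}|I|ST/(\pi^2n)
\]
in this region. Every point of the region other than $(S_0,T_0)$ has $ST\ge qS_0T_0$. The value at $(S_0,T_0)$ is $o_P(\epsilon_0^2)$. We conclude that
\[
P\{(\hat S_{\rm nv},\hat T_{\rm nv})=(S_0,T_0)\}\to1.
\]
So $(\hat S,\hat T)$ is within a factor $C_1$ of $(S',T')$.

\subsection*{D.4 The integrated squared error}
We have
\[
\hat p_3(\cdot|x)-p(\cdot|x)=B_x+\sum_ka_k^*(x)\xi_k,\qquad B_x=\sum_ka_k^*(x)P_Tp_k^*-p(\cdot|x).
\]
Take $J=I$ if $S\le2q\bS$. Otherwise obtain $J$ by deleting small neighbourhoods of the zeros of $\hat f_X$, keeping $|J|\ge|I|/2$. There are finitely many such zeros because $\hat f_X$ is a nonzero entire function.

By (\ref{eq:quad}) and Minkowski's inequality, the ratio of the two sides of
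\begin{equation}\label{eq:ise}
\int_J\|\hat p_3(\cdot|x)-p(\cdot|x)\|^2dx\asymp\int_J\{\|B_x\|^2+Tv^*(x)/\pi\}\,dx
\end{equation}
differs from one by at most $C/T\le C\ell^{-3}$ in conditional mean square. So (\ref{eq:ise}) holds throughout the grid. The weight $f_X=f$ is bounded above and below on $I$.

In case (I), $\hat S\le\bS$. By (\ref{eq:wc}), the component of $B_x$ with response frequencies near $\pm t_0$ is
\[
\epsilon_2[o(1)-\cos\{(\bS+1)x\}]f(y)\cos(t_0y).
\]
Hence $\ISE(\hat S,\hat T)\ge c\epsilon_2^2=c\bS\bg\Gamma/(n\ell^2)$. Let $S_1$ be the smallest grid value that is at least $\bS+2$. By (\ref{eq:wc}), (\ref{eq:vstar}) and (a),
\[
\ISE(S_1,S_0)\le C(\epsilon_0^2+\ell^3\bS\bg/n)\le C\ell^3\bS\bg/n.
\]
Taking the last bound as $z_n$ proves (\ref{eq:claim}) in this case.

In cases (II) and (III), $\hat S\ge\bS/C_1^2$. So $v^*\ge c\bS\bg/n$, by (\ref{eq:vstar}) and (d). In case (II), the term $\epsilon_1e_{0,\tau}$ is omitted, and $\hat T\asymp T'\asymp\tau$. By (b),
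\[
\ISE(\hat S,\hat T)\ge c(\tau^{-2\beta}/\ell+\bS\bg\tau/n)\ge c\Gamma^2/(n\ell).
\]
In case (III), $\hat T\ge c\Gamma$, and (a) gives the same bound. In both cases, (\ref{eq:wc}) and (\ref{eq:vstar}) give
\[
\ISE(S_0,T_0)\le CS_0g(S_0)\Gamma/n\le C\ell^{3+6b}\Gamma/n.
\]
Taking the last bound as $z_n$ completes the proof of (\ref{eq:claim}).

\subsection*{D.5 A single density}
We finish with a diagonal construction of the kind used for slow-rate theorems \citep{Dev}. Write $\lambda_n=n^\kappa\ell^{-6b-5}$. Start from $f(x)f(y)$ and apply (\ref{eq:claim}) repeatedly, each time using the previous model as the base. This gives increasing sample sizes $n_k$ with $\lambda_{n_k}\ge1$, bases $p^{(k)}$ and numbers $z^{(k)}>0$. Under $p^{(k)}$, at sample size $n_k$,
\[
\min_{\mathcal G_{n_k}}\ISE\le z^{(k)},\qquad\ISE(\hat S,\hat T)\ge16\lambda_{n_k}z^{(k)}
\]
with probability at least $1-1/k$.

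The amplitudes added at any stage can be made arbitrarily small by increasing its sample size. For every $k$, make the sum of all amplitudes added after stage $k$ at most
\[
\min\{(kn_k)^{-1},\ (z^{(k)})^{1/2}/\|f\|\}.
\]
Then $p^{(k)}$ converges in $L^1$ to a density $p$, which lies in $\calP(\alpha,\beta,L)$ by Fatou's lemma. Replacing $p^{(k)}$ by $p$ changes the law of a sample of size $n_k$ by at most $1/k$ in total variation. It changes every $\ISE^{1/2}$ by at most $(z^{(k)})^{1/2}$. Under $p$, with probability at least $1-2/k$, we therefore have $\min\ISE\le4z^{(k)}$ and $\ISE(\hat S,\hat T)\ge9\lambda_{n_k}z^{(k)}$. This proves the theorem.

\end{document}
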